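# Can Momentum Make Q-Learning Minimax Optimal? Tight Sample Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum and iterate averaging are standard ways to speed up stochastic approximation, and both have been proposed for Q-learning. With a generative model and effective horizon $H=1/(1-\gamma)$, plain Q-learning needs about $H^4/\epsilon^2$ samples per state-action pair, while the minimax rate is $H^3/\epsilon^2$. It has not been known whether these devices recover the missing factor. We prove a lower bound of order $H^4/\epsilon^2$ in three cases: (i) every stable constant-parameter linear momentum method that evaluates each sample once, with any amount of memory, any batch size, and iterate averaging; (ii) every time-varying method with nonnegative weights, which includes all step-size schedules in $[0,1]$ with Polyak–Ruppert averaging; and (iii) Speedy Q-learning. Plain Q-learning matches all three bounds up to logarithmic factors.

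## 1 Introduction

Consider estimating the optimal Q-function of a discounted Markov decision process (MDP) to sup-norm accuracy $\epsilon$ from a generative model. Up to logarithmic factors, $H^3/\epsilon^2$ samples per state-action pair are necessary and sufficient (Azar et al., 2013). Q-learning misses this rate: with constant or rescaled linear step-sizes, it needs $\tilde\Theta(H^4/\epsilon^2)$ samples (Li et al., 2024). Variance reduction removes the extra factor (Wainwright, 2019). Can one remove it simply by adding momentum, or by averaging the iterates?

Several results suggest that one might. Speedy Q-learning (Azar et al., 2011) uses a momentum term and improved on the guarantees then known for Q-learning. Further momentum variants appear in Devraj et al. (2019) and Weng et al. (2020). Lee (2026a,b) gives conditions under which heavy-ball terms improve a certified contraction rate. Under a Lipschitz condition on the greedy policy, the leading error term of Polyak–Ruppert averaged Q-learning has the minimax order (Li et al., 2023). However, none of these works proves a worst-case bound below $H^4/\epsilon^2$.

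The negative results are narrower. Li et al. (2024) show that overestimation forces the fourth power of $H$, but they treat the last iterate, two step-size families, and no momentum. This is also the lower bound presented in the recent monograph of Chen et al. (2026). Goyal and Grand-Clément (2023) show that momentum cannot accelerate exact value iteration in the worst case. That result limits the number of iterations, but gives no comparable bound on the number of samples.

**Research Gap**: The known guarantees for momentum and averaging in Q-learning either stop at $H^4/\epsilon^2$ or depend on the instance. To our knowledge, no existing lower bound prevents heavy-ball, Nesterov, averaged, or Speedy Q-learning from being minimax optimal.

**Key Contribution**: We show that none of these methods is minimax optimal, and we find their worst-case sample complexity up to logarithms (Theorems 2.1–2.3). With constant parameters, we allow arbitrarily many momentum terms of either sign.

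Our starting point is an idea of Ganesh et al. (2021). For linear stochastic approximation with one momentum term, they show that parameters which remove the initial error quickly must also make the iterates fluctuate. Applied directly to the slowest mode of an MDP, their bound gives only $H^3/\epsilon^2$. We prove a version that links two different modes and allows any memory: fast convergence of the *values* forces fluctuations in the *differences between actions*. The maximum over actions turns these fluctuations into a shift of the mean, which averaging does not remove.

## 2 Main Results

We consider finite MDPs with deterministic rewards $r\in[0,1]$, discount factor $\gamma$, and optimal Q-function $Q^*$. Let $\mathcal M_m$ be the set of those with at most $m$ states and one or two actions at each state. Throughout,
$$H=\frac1{1-\gamma}\ge100,\qquad 0<\epsilon\le 10^{-4}H .$$
The symbol $\gtrsim$ hides a universal constant, and $\tilde\Theta$ also hides logarithms of $m$, $H$ and $1/\epsilon$.

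In round $t$, we draw $b$ next states $X_{t,l}(x,a)\sim P(\cdot\mid x,a)$ for each pair $(x,a)$. All draws are independent. The empirical Bellman operator is
$$\mathcal T_tQ(x,a)=r(x,a)+\frac\gamma b\sum_{l=1}^b\max_{a'}Q\big(X_{t,l}(x,a),a'\big).$$
We study Q-learning with general momentum (QL-M):
$$Q_0=0,\qquad Q_t=\sum_{s=0}^{t-1}c_{t,s}\,\mathcal T_sQ_s. \tag{1}$$
The real weights $c_{t,s}$ and the batch size $b$ may be tuned to $\gamma$, $\epsilon$ and $m$, but do not depend on the MDP or the data.

The familiar methods start from $q_{-1}=q_0=0$ and iterate
$$\begin{aligned}Q_t&=q_t+\eta_t\beta_t(q_t-q_{t-1}),\\ q_{t+1}&=q_t+\alpha_t(\mathcal T_tQ_t-Q_t)+\eta_t(q_t-q_{t-1}).\end{aligned}\tag{2}$$
Here $\eta_t=0$ gives plain Q-learning, $\beta_t=0$ gives heavy ball, and $\beta_t=1$ gives Nesterov's method. Unrolling (2) puts it in the form (1). The same holds for any number of linear momentum buffers.

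We use one of two alternative assumptions.

**Assumption 1** (Constant parameters). $c_{t,s}=c_{t-s}$, where $\sum_{j\ge1}|c_j|<\infty$ and $\sum_{j\ge1}c_j=1$.

These conditions say that bounded targets produce bounded iterates, and that a constant target is eventually reproduced. We impose no bound on $\sum_j|c_j|$.

**Assumption 2** (Arbitrary schedules). $c_{t,s}\ge0$ and $\sum_sc_{t,s}\le1$ for every $t$.

The output of the method is $\hat Q_n=\sum_{t\le n}\pi_{n,t}Q_t$, with prescribed weights satisfying $\sum_t\pi_{n,t}=1$. We call it a *convex average* if all $\pi_{n,t}\ge0$. We call it a *regular average* if $\sum_t|\pi_{n,t}|\le e^{H/4}$ and $\pi_{n,t}\to0$ as $n\to\infty$ for each $t$. The last iterate and the Polyak–Ruppert, tail, and exponential averages are both convex and regular.

We follow Ganesh et al. (2021) in requiring accuracy from some iteration onward.

**Definition 1** (Sample complexity). Let $n_0$ be the least integer such that $\mathbb E\|\hat Q_n-Q^*\|_\infty\le\epsilon$ for all $n\ge n_0$ and all MDPs in $\mathcal M_m$. The sample complexity per state-action pair is $N=bn_0$. If no such integer exists, $N=\infty$.

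**Theorem 2.1** (Lower bound for constant parameters). *Suppose QL-M satisfies Assumption 1.*

*(i) If the output is a regular average and $m\ge3H$, then*
$$N\gtrsim\frac{H^3}{\epsilon^2}\min\Big\{m,\;H\log\frac H\epsilon\Big\}\ge\frac{H^4}{\epsilon^2}.$$

*(ii) If $\hat Q_n=Q_n$ and $m\ge2$, then*
$$N\gtrsim \frac{H^{4-2/(m+2)}}{\epsilon^2}.$$
*In particular, $N\gtrsim H^4/\epsilon^2$ as soon as $m\ge\log H$.*

**Remark 1.** Assumption 1 holds for (2) with any constant $\alpha\in(0,1]$, $\eta\in[0,1)$ and $\beta\in[0,1]$ (Appendix E). Moreover, $q_n$ is an exponential average of $Q_0,\dots,Q_n$. Part (i) therefore covers the usual outputs of heavy-ball and Nesterov Q-learning.

**Theorem 2.2** (Lower bound for arbitrary schedules). *Suppose QL-M satisfies Assumption 2 and its output is a convex average. For every $n\ge1$, one of two fixed MDPs in $\mathcal M_2$ satisfies*
$$\|\mathbb E\hat Q_n-Q^*\|_\infty\ge\frac1{6400}\min\Big\{H,\frac{H^2}{\sqrt{bn}}\Big\}.$$
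*Consequently, $N\gtrsim H^4/\epsilon^2$ for every $m\ge2$.*

**Remark 2.** The weights in Theorem 2.2 may be tuned to the stopping time $n$. The theorem covers Q-learning with any step-sizes in $[0,1]$, any prescribed schedule of batch sizes or target updates, and Halpern anchoring at $Q_0$. It also covers (2) with any schedules satisfying
$$0\le\eta_t\le\sigma^2,\qquad 0\le\alpha_t\le(1-\sigma)^2,\qquad 0\le\beta_t\le1$$
for some $\sigma\in(0,1)$ (Appendix E).

Speedy Q-learning evaluates each sample at two iterates, so it is not of the form (1). With $b=1$, $Q_{-1}=Q_0=0$ and $\alpha_t=1/(t+1)$, it is
$$Q_{t+1}=Q_t+\alpha_t(\mathcal T_tQ_{t-1}-Q_t)+(1-\alpha_t)(\mathcal T_tQ_t-\mathcal T_tQ_{t-1}). \tag{3}$$

**Theorem 2.3** (Lower bound for Speedy Q-learning). *There is an MDP in $\mathcal M_{\lceil H\rceil+1}$ on which (3) satisfies*
$$\mathbb E\|Q_n-Q^*\|_\infty\ge\frac{H^2}{14000\sqrt n}\qquad\text{for all } n\ge2\cdot10^4H^2.$$

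**Remark 3.** Thus the $\tilde O(H^4/\epsilon^2)$ guarantee of Azar et al. (2011) is tight up to logarithms.

**Corollary 2.4** (Matching upper bound). *Let $\epsilon\le1/100$ and $m\ge3H$. The smallest sample complexity among all methods covered by Theorems 2.1–2.3 is $\tilde\Theta(H^4/\epsilon^2)$. Plain Q-learning with a constant step-size attains this order.*

*Proof.* The lower bound follows from the three theorems. For the upper bound, we use Theorem 2 of Li et al. (2024) and the remark following it. For $\epsilon\le1$, these give $T=\tilde O(H^4/\epsilon^2)$ and a constant step-size for which $\mathbb E\|Q_T-Q^*\|_\infty\le\epsilon$ from every initialization with entries in $[0,H]$. The iterates stay in $[0,H]$, so for any $n\ge T$ we may apply this result from time $n-T$. ∎

## 3 Proof Outline

This section describes the hard instances and states the main lemmas. Appendices B–D contain the complete proofs.

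Put $z=\gamma^2$, $L=1/(1-z)$ and $h=\lceil H\rceil$. Since $e^{-1.01/H}\le\gamma\le e^{-1/H}$,
$$H/2\le L\le H,\qquad L(1-z^h)\ge0.43H,\qquad z^{h+1}\ge1/8. \tag{4}$$
Write $V_t(x)=\max_aQ_t(x,a)$.

A *sink* is an absorbing state with one action and zero reward. All iterates vanish there. A state $x$ is a *twin with successor $y$* if it has two actions, each of which pays $1$, moves to $y$ with probability $\gamma$, and moves to the sink otherwise. Each sampled transition from $x$ is thus decided by a Bernoulli$(\gamma)$ coin. The *loop* is the two-state MDP consisting of a sink and a twin that is its own successor. On the loop, $Q^*(x,a)=L$.

For a twin $x$, let $\xi_{s,l}$ be the difference between the coins of its two actions in draw $l$ of round $s$. Then
$$D_t:=Q_t(x,1)-Q_t(x,2)=\frac\gamma b\sum_{s<t}\sum_{l=1}^bc_{t,s}\,\xi_{s,l}V_s(y). \tag{5}$$
Let $\nu_t(x)=\mathbb EQ_t(x,a)$, which is the same for both actions, and let $d_t(x)=\frac12\mathbb E|D_t|$. Since $\max(u,v)=\frac{u+v}2+\frac{|u-v|}2$,
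$$\nu_t(x)=\sum_{s<t}c_{t,s}\big(1+z\,\mathbb EV_s(y)\big),\qquad \mathbb EV_t(x)=\nu_t(x)+d_t(x). \tag{6}$$
So $d_t(x)$ acts as a spurious reward. The next lemma bounds it from below for weights of either sign.

**Lemma 1.** *Let $x$ be a twin with successor $y$. Let $\kappa_0,\dots,\kappa_{t-1}\in[0,1]$ satisfy $b\sum_s\kappa_s^2\le H$. Suppose that, whenever $\kappa_s>0$, we have $\mathbb E[V_s(y)\mathbf 1_A]\ge H/8$ for every event $A$ that is determined by the coins at $x$ and has $\mathbb P(A)\ge7/8$. Then*
$$d_t(x)\ge\frac1{100}\sum_{s<t}|c_{t,s}|\kappa_s.$$

### 3.1 Proof Outline for Theorem 2.1

Assume $N<\infty$, and define
$$B=2\cdot10^5\,\frac{b\,\epsilon^2}{H^3}. \tag{7}$$
The spurious reward is collected over about $H$ steps, so accuracy requires it to be $O(\epsilon/H)$. By Lemma 1, the method can then put only limited weight on its latest $1/B$ rounds.

**Lemma 2.** *In either part of Theorem 2.1, $\sum_{j\ge1}|c_j|e^{-Bj}\le1/2$.*

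The next two lemmas show that such a method is slow to remove its initial error. The first uses a deterministic chain. The second uses the complex eigenvalues of cyclic MDPs.

**Lemma 3.** *In part (i), $Bn_0\ge\frac15\min\{m,H\log(H/\epsilon)\}$.*

**Lemma 4.** *In part (ii), $Bn_0\ge\frac1{45}H^{m/(m+2)}$.*

By (7), $N=Bn_0\,H^3/(2\cdot10^5\epsilon^2)$. Both parts of the theorem follow.

### 3.2 Proof Outline for Theorem 2.2

At a fixed time, the negative initial error could cancel the overestimation. We therefore compare the loop with its one-action version, which has the same optimal value.

Regard $c_{t,s}$ as the probability that a walk on the time axis jumps from $t$ back to $s$. Accuracy on the one-action MDP forces this walk, started at $n$, to survive about $H$ jumps. Most of these jumps must have length $O(n/H)$. For $b=1$ and $n\ge H^2$, Lemma 1 shows that each short jump contributes a spurious reward of order $H/\sqrt n$. Their total is of order $H^2/\sqrt n$.

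### 3.3 Proof Outline for Theorem 2.3

For (3), the increments of $tV_t$ dominate Monte Carlo returns generated by the greedy actions. Their excess is exactly the accumulated overestimation. If this excess is large, we are done. Otherwise, the increments inherit from the returns a variance of order $H^2$ across states. The difference between two actions then has size $H/\sqrt n$, which again causes an error of order $H^2/\sqrt n$.

## 4 Concluding Remarks

Constant-parameter linear momentum, step-size scheduling, and iterate averaging do not improve the worst-case order of Q-learning's sample complexity. Neither does the correction used by Speedy Q-learning. In each case the points at which the maximum is evaluated fluctuate, and the resulting overestimation costs a factor of $H$.

Our theorems do not cover weights that are both time-varying and of mixed sign, or gains that are matrix-valued or data-dependent. Among methods that evaluate a sample more than once, we treat only (3). Some restriction of this last kind is necessary, since variance-reduced Q-learning attains the minimax rate.

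# Appendix

## A Comparison with recent works

### A.1 Comparison with Li et al. (2024)

The use of two identical actions to force overestimation is due to Li et al. (2024). It builds on the self-loop instance of Azar et al. (2013) and on the effect described by van Hasselt (2010). Salgia and Chi (2024) adapt the argument to federated Q-learning. Zhang et al. (2024) establish a related steady-state bias of order $\sqrt\alpha$.

The bound of Li et al. concerns the mean squared error of the last iterate for two step-size families, and it loses logarithmic factors. Even without momentum, Theorem 2.2 goes further in the worst case. It allows every schedule in $[0,1]$ and every convex average, it bounds the error of the mean, and it loses no logarithm.

### A.2 Comparison with Li et al. (2023)

Their minimax-order bound for averaged Q-learning is the leading term for large $n$, under an instance-dependent Lipschitz condition. Theorem 2.2 is consistent with this, and shows that no step-size schedule in $[0,1]$ makes the bound uniform over MDPs.

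Exact ties between actions are not needed. Lower the reward of the second action of the loop by $\Delta$. Under Assumption 2, induction shows that every iterate changes by at most $H\Delta$, while $Q^*(x,1)$ is unchanged. For $b=1$ and $n\ge H^2$, the lower bound therefore persists, up to a constant, with a unique optimal policy and an action gap of order $H/\sqrt n$.

### A.3 Related proof techniques

Chains and cycles appear as obstacles to accelerating exact value iteration in Goyal and Grand-Clément (2023). Bounding a time-invariant algorithm through the values its transfer function must omit is a technique from robust control; see Ugrinovskii et al. (2023). Markov chains on iteration indices are used to study averaged fixed-point iterations by Bravo and Cominetti (2018). We combine these tools with the bias–variance argument of Ganesh et al. (2021).

## B Proof of Theorem 2.1

### B.1 Proof of Lemma 1

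Order the indices $i=(s,l)$ lexicographically, and put $\zeta_i=\operatorname{sign}(c_{t,s})\kappa_s\xi_i$. These variables are independent, centered, and bounded by $1$. Also,
$$\mathbb E\xi_i^2=2\gamma(1-\gamma)\in[1/H,\,2/H],$$
so $\sum_i\mathbb E\zeta_i^2\le2$.

Let $A_i$ be the event that all partial sums of the $\zeta$'s ending before index $i$ have absolute value less than $4$. Kolmogorov's inequality gives $\mathbb P(A_i)\ge7/8$. The stopped sum $\phi=\sum_i\zeta_i\mathbf 1_{A_i}$ satisfies $|\phi|\le5$.

Both $V_s(y)$ and $A_i$ are determined by draws that precede index $i$. Hence the cross terms in $\mathbb E[D_t\phi]$ vanish, and (5) gives
$$5\,\mathbb E|D_t|\ge\mathbb E[D_t\phi]=\frac\gamma b\sum_{s,l}|c_{t,s}|\kappa_s\,\mathbb E\xi_{s,l}^2\;\mathbb E[V_s(y)\mathbf 1_{A_{s,l}}]\ge\frac\gamma8\sum_s|c_{t,s}|\kappa_s.$$
The lemma follows because $\gamma/80\ge1/100$. ∎

### B.2 Proof of Lemma 2

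Let $\vartheta=\sum_j|c_j|e^{-Bj}$ and $\kappa=600\epsilon/H\le1$. Suppose a twin $x$ satisfies the condition on $V_s(y)$ in Lemma 1 for all $s\ge s_0$. Take $\kappa_s=\kappa e^{-B(t-s)}$ for $s_0\le s<t$, and $\kappa_s=0$ otherwise. By (7), $b\sum_s\kappa_s^2\le b\kappa^2/(2B)\le H$. Lemma 1 then yields
$$\liminf_{t\to\infty}d_t(x)\ge\frac{\kappa\vartheta}{100}=\frac{6\epsilon}H\,\vartheta. \tag{8}$$
It therefore suffices to find such a twin with $\liminf_td_t(x)\le3\epsilon/H$.

**Case 1: part (i).** Consider the states $0,1,\dots,2h+1$, where $0$ is the sink and each $k\ge1$ is a twin with successor $k-1$. This MDP is in $\mathcal M_m$, and $Q^*(k,a)=L(1-z^k)$.

We first show that $\nu_t(k)$ and $d_t(k)$ converge. Extend the independent draws to all integer times. Starting from $\bar V_t(0)=0$, define recursively in $k$
$$\bar Q_t(k,a)=\sum_{j\ge1}c_j\big(1+\gamma I_{t-j}(k,a)\bar V_{t-j}(k-1)\big),\qquad\bar V_t(k)=\max_a\bar Q_t(k,a),$$
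where $I_s(k,a)\in[0,1]$ is the average of the $b$ coins for $(k,a)$ in round $s$. Since $(c_j)$ is absolutely summable, these processes are bounded and stationary.

Let $\delta_t(k)=\operatorname{ess\,sup}\max_a|Q_t(k,a)-\bar Q_t(k,a)|$. For a finite constant $C_k$,
$$\delta_t(k)\le\sum_{j\le t}|c_j|\,\delta_{t-j}(k-1)+C_k\sum_{j>t}|c_j|.$$
Induction on $k$ and dominated convergence show that $\delta_t(k)$ is bounded in $t$ and tends to $0$. Thus the limits $\nu(k)=\lim_t\nu_t(k)$ and $d(k)=\lim_td_t(k)$ exist.

By (6), $\nu(k)=1+z(\nu(k-1)+d(k-1))$, with $\nu(0)=d(0)=0$. Hence
$$\nu(k)-Q^*(k,a)=\sum_{j<k}z^{k-j}d(j)\ge0. \tag{9}$$
A regular average preserves limits, so accuracy gives $\nu(2h+1)-Q^*(2h+1,a)\le\epsilon$. By (4), $\sum_{i=1}^hz^i\ge H/3$. It follows from (9) that $d(k)\le3\epsilon/H$ for some $k\in\{h+1,\dots,2h\}$.

For this $k$, (4), (6) and (9) give $\mathbb EV_s(k-1)\ge0.4H$ for all large $s$. Moreover, $V_s(k-1)$ is independent of the coins at $k$. So $\mathbb E[V_s(k-1)\mathbf 1_A]\ge\frac78\cdot0.4H\ge H/8$, and (8) applies.

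**Case 2: part (ii).** Use the loop. For $s\ge n_0$ we have $\mathbb E|V_s(x)-L|\le\epsilon$. Hence $\mathbb E[V_s(x)\mathbf 1_A]\ge\frac78L-\epsilon\ge H/8$, and (8) applies.

Accuracy also implies that $u_t=1+z(\nu_t+d_t)$ is bounded. By (6), $\nu_t=\sum_{j\le t}c_ju_{t-j}$. Since $\sum_jc_j=1$,
$$\Big|\frac1T\sum_{t<T}(\nu_t-u_t)\Big|\le\sup_t|u_t|\sum_j|c_j|\min\{1,j/T\}\longrightarrow0.$$
Using $(1-z)L=1$, we obtain
$$\frac zT\sum_{t<T}d_t=\frac{1-z}T\sum_{t<T}(\nu_t-L)+o(1)\le(1-z)\epsilon+o(1).$$
Therefore $\liminf_td_t\le(1-z)\epsilon/z\le3\epsilon/H$. ∎

### B.3 Proof of Lemma 3

Put $K=\min\{m,H\log(H/\epsilon)\}\ge3H$ and $k=\lfloor K/2\rfloor$. Then
$$k\ge\max\{H,\,0.49K\},\qquad h+k+1\le m,\qquad\gamma^k\ge(\epsilon/H)^{0.505}\ge2\epsilon/H.$$

Consider the one-action MDP on $\{0,\dots,h+k\}$ in which $0$ is the sink and each $j\ge1$ moves to $j-1$. The reward is $1$ at states $1,\dots,h$ and $0$ elsewhere. The iterates are deterministic, and
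$$Q^*(h+k)=\gamma^kH(1-\gamma^h)\ge0.63H\gamma^k.$$
Accuracy therefore requires $\hat Q_{n_0}(h+k)\ge0.13H\gamma^k\ge\gamma^k$.

On the other hand,
$$Q_t(j)=\sum_{i=1}^tc_i\big(r(j)+\gamma Q_{t-i}(j-1)\big).$$
Lemma 2 and induction on $j$ give $|Q_t(j)|\le e^{Bt}$ for $j\le h$. Each further state has zero reward and halves this bound, so $|Q_t(h+k)|\le2^{-k}e^{Bt}$. Consequently,
$$\gamma^k\le e^{H/4}\,2^{-k}e^{Bn_0}.$$
Since $\log(2\gamma)\ge0.68$ and $k\ge H$, we get $Bn_0\ge0.43k\ge K/5$. ∎

### B.4 Proof of Lemma 4

Write $n=n_0$, which is at least $1$ because $Q_0=0$. Let $\theta=1+2/m$, and let $c(w)=\sum_{j\ge1}c_jw^j$ for $|w|<1$.

**Step 1: $1-\gamma c(w)$ lies in a sector.** Let $\Pi$ be the permutation matrix of an $m$-cycle. For $\lambda\ge0$, the matrix
$$P_\lambda=\big(I+\lambda(I-\Pi)\big)^{-1}=\frac1{1+\lambda}\sum_{i\ge0}\Big(\frac\lambda{1+\lambda}\Big)^i\Pi^i$$
is stochastic. Consider the one-action MDP with transition matrix $P_\lambda$, reward $1$ at the first state, and reward $0$ elsewhere.

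For $\omega=e^{\pm2\pi i/m}$, let $v$ be the left eigenvector of $\Pi$ with eigenvalue $\omega$ and first entry $1$. The scalars $y_t=v\,\mathbb EQ_t$ satisfy
$$y_t=\sum_{j=1}^tc_j(1+\mu y_{t-j}),\qquad\mu=\frac\gamma{1+\lambda(1-\omega)}.$$
They are bounded, by accuracy. So $y(w)=\sum_ty_tw^t$ is analytic in the unit disc, and
$$\big(1-\mu c(w)\big)\,y(w)=\frac{c(w)}{1-w}.$$
If $\mu c(w)=1$ at some point, the left side would vanish there and the right side would not. Hence $1-\gamma c(w)\ne\lambda(\omega-1)$ for every $\lambda\ge0$.

The two excluded rays have arguments $\pm(\pi/2+\pi/m)=\pm\theta\pi/2$. Since $1-\gamma c(0)=1$ and the disc is connected,
$$|\arg(1-\gamma c(w))|<\theta\pi/2\qquad\text{for }|w|<1.$$

**Step 2: a growth bound.** Let $g=1/(1-\gamma c)$. By Step 1, the principal power $F=g^{1/\theta}$ is analytic with positive real part. The Schwarz–Pick lemma gives
$$|F'(w)|\le\frac{2\operatorname{Re}F(w)}{1-|w|^2}\le\frac{2|F(w)|}{1-|w|^2}.$$
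By Lemma 2, $|g|\le2$ on $|w|\le e^{-B}$. If $nB>1$, integrate the last inequality along a radius from $e^{-B}$ to $e^{-1/n}$. Along this segment, $|F|$ grows by a factor of at most
$$\frac{\tanh(B/2)}{\tanh(1/(2n))}\le nB,$$
because $\tanh(u)/u$ is decreasing. Thus, whether or not $nB>1$,
$$|g(w)|\le2\max\{1,nB\}^\theta\qquad\text{on }|w|=\rho:=e^{-1/n}. \tag{10}$$

**Step 3: accuracy at time $n$.** Consider the MDP with one state, one action, and reward $1$. The sequence $p_t=1+\gamma Q_t$ has generating function $g(w)/(1-w)$. Accuracy gives $p_t\ge H-\epsilon$ for $t\ge n$.

The sum $\sum_{t=n}^{2n-1}p_t$ is the coefficient of $w^{2n-1}$ in $g(w)(1-w^n)/(1-w)^2$. The mean of $|1-w|^{-2}$ over the circle $|w|=\rho$ is $1/(1-\rho^2)\le3n/2$. Cauchy's formula and (10) therefore give
$$n(H-\epsilon)\le e^2\cdot2\max\{1,nB\}^\theta\cdot2\cdot\frac{3n}2.$$
Hence $\max\{1,nB\}^\theta\ge H/45>1$, and so $nB\ge H^{1/\theta}/45$. ∎

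## C Proof of Theorem 2.2

A round with batch size $b$ can be split into $b$ rounds of batch size $1$ that use the same iterate. A convex average of $Q_0,\dots,Q_n$ can be absorbed into the weights $c_{n,s}$. Both operations preserve Assumption 2, so we may assume that $b=1$ and $\hat Q_n=Q_n$. By induction, all iterates lie in $[0,H]$.

The two MDPs are the loop and the loop with its second action removed. Both have $Q^*(x,1)=L$. Let $\nu_t$ and $v_t$ be the respective values of $\mathbb EQ_t(x,1)$. Then
$$v_t=\sum_sc_{t,s}(1+zv_s),\qquad\nu_t-v_t=z\sum_sc_{t,s}(\nu_s-v_s+d_s). \tag{11}$$

Let $(\tau_k)$ be the Markov chain with $\tau_0=n$ that jumps from $t$ to $s<t$ with probability $c_{t,s}$. With the remaining probability, it jumps to an absorbing point $\dagger$. Put $d_\dagger=0$. Iterating (11) shows that $\nu_t\ge v_t$ for all $t$, and that
$$\nu_n-v_n=\sum_{k\ge1}z^k\,\mathbb Ed_{\tau_k}. \tag{12}$$

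Define $f_t=1-v_t/L$ and $f_\dagger=1$. By (11),
$$f_t=\Big(1-\sum_sc_{t,s}\Big)+z\sum_sc_{t,s}f_s.$$
Hence $f\ge0$, and $f_n\ge z^k\,\mathbb Ef_{\tau_k}$ for every $k$.

If $f_n\ge1/100$, the one-action MDP has error at least $L/100\ge H/200$, and we are done. Otherwise, (4) and Markov's inequality give
$$\mathbb P(f_{\tau_k}>1/2)\le0.16\qquad\text{for }k\le h+1. \tag{13}$$

Put $\ell=4n/h$. Call a jump from $t$ to $s$ *good* if $f_s\le1/2$ (so that $s\ne\dagger$) and $t-s\le\ell$. Jumps between integer times have total length at most $n$, so at most $h/4$ of them are longer than $\ell$. Together with (13), this gives
$$\sum_{k=1}^h\mathbb P(\tau_k\to\tau_{k+1}\text{ is good})\ge h(1-0.16-0.25)\ge h/2. \tag{14}$$

Now fix $t$ and consider the loop. If $f_s\le1/2$, then $\mathbb EV_s(x)\ge\nu_s\ge v_s\ge H/4$. Since $V_s(x)\le H$, we get $\mathbb E[V_s(x)\mathbf 1_A]\ge H/8$ whenever $\mathbb P(A)\ge7/8$.

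Let $\kappa=\min\{1,\sqrt{H/\ell}\}$. Apply Lemma 1 with $\kappa_s=\kappa$ if the jump from $t$ to $s$ is good, and $\kappa_s=0$ otherwise. There are at most $\ell$ such $s$, so $\sum_s\kappa_s^2\le H$. We obtain
$$d_t\ge\frac\kappa{100}\,\mathbb P(\text{the jump from }t\text{ is good}).$$
Combining this with (4), (12) and (14),
$$\nu_n-v_n\ge\frac18\cdot\frac\kappa{100}\cdot\frac h2\ge\frac1{3200}\min\Big\{H,\frac{H^2}{\sqrt n}\Big\}.$$
One of $|\nu_n-L|$ and $|v_n-L|$ is at least half of this quantity. ∎

## D Proof of Theorem 2.3

The MDP has a sink and $h$ *live* states, each with two actions. Every action at a live state pays $1$. It moves to a uniformly chosen live state with probability $\gamma$, and to the sink otherwise. Call this transition law $p$. Then $Q^*=L$ at the live states. By symmetry, the expectations below do not depend on the live state $x$.

**Step 1: unnormalized iterates.** Put $S_t=tQ_t$ and $W_t=tV_t$. Let $u_0=0$ and $u_t=W_t-W_{t-1}$. All of these vanish at the sink. Multiplying (3) by $t+1$ gives
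$$S_{t+1}=S_t+t\,\mathcal T_tQ_t-(t-1)\mathcal T_tQ_{t-1}.$$
At a live state, this reads
$$S_{t+1}(x,a)=S_t(x,a)+1+\gamma u_t\big(X_t(x,a)\big). \tag{15}$$
The increment of a maximum lies between the smallest and largest increments of its arguments. Hence $0\le u_t\le H$ by induction.

**Step 2: comparison with Monte Carlo returns.** Let $a_t(x)$ be the first maximizer of $S_t(x,\cdot)$, and let $Y_t(x)=X_t(x,a_t(x))$. Given the earlier rounds, the variables $Y_t(x)$ are independent across live states and have law $p$.

Define $G_0=0$, set $G_t=0$ at the sink, and put
$$G_{t+1}(x)=1+\gamma G_t(Y_t(x)).$$
Then $\mathbb EG_t(x)=L(1-z^t)$. By (15), $u_{t+1}(x)\ge1+\gamma u_t(Y_t(x))$, so $0\le G_t\le u_t$.

Let $e_t=\mathbb E[u_t(x)-G_t(x)]\ge0$ and $R_n=\sum_{t\le n}e_t$. Then $R_n=\mathbb EW_n(x)-\sum_{t\le n}\mathbb EG_t(x)$, which gives
$$\mathbb E\|Q_n-Q^*\|_\infty\ge\mathbb EV_n(x)-L\ge\frac{R_n-L^2}n. \tag{16}$$

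Let $\Delta_t=S_t(x,1)-S_t(x,2)$. Summing (15) and taking expectations,
$$\mathbb EW_t(x)=t+z\,\mathbb EW_{t-1}(x)+\tfrac12\mathbb E|\Delta_t|.$$
The partial sums of $\mathbb EG_t(x)$ obey the same recursion without the last term. Therefore
$$R_t=zR_{t-1}+\tfrac12\mathbb E|\Delta_t|. \tag{17}$$

**Step 3: the returns vary across states.** Let $X,X'$ be fresh independent draws from $p$, and put $\Gamma_t=\mathbb E(G_t(X)-G_t(X'))^2$. The draws are distinct live states with probability $\gamma^2(1-1/h)$. Exactly one of them is the sink with probability $2\gamma/H$. Hence
$$\Gamma_{t+1}=\gamma^4\Big(1-\frac1h\Big)\Gamma_t+\frac{2\gamma}H\,\mathbb EG_{t+1}(x)^2.$$
For $t\ge h$, (4) and Jensen's inequality give $\Gamma_{t+1}\ge(1-5/H)\Gamma_t+H/3$. Thus
$$\Gamma_t\ge\frac{H^2}{15}(1-e^{-5})\ge\frac{H^2}{16}\qquad\text{for }t\ge2h.$$
Both $u_t$ and $G_t$ take values in $[0,H]$, and $\mathbb E|u_t(X)-G_t(X)|\le e_t$. It follows that
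$$\mathbb E\big(u_t(X)-u_t(X')\big)^2\ge\Gamma_t-4He_t. \tag{18}$$

**Step 4: the overestimation is large.** Let $n\ge2\cdot10^4H^2$. We claim that $R_n\ge H^2\sqrt n/7000$. This is immediate if $R_n>nH/1000$, so suppose that $R_n\le nH/1000$.

By (15),
$$\Delta_t=\gamma\sum_{s<t}\big[u_s(X_s(x,1))-u_s(X_s(x,2))\big]$$
is a martingale with increments bounded by $H$. For $n/2\le t\le n$, (18) gives
$$\mathbb E\Delta_t^2\ge\gamma^2\Big[(t-2h)\frac{H^2}{16}-4HR_n\Big]\ge\frac{nH^2}{50}.$$
Integrating Azuma's tail bound gives $\mathbb E\Delta_t^4\le16n^2H^4$. By Hölder's inequality,
$$\mathbb E|\Delta_t|\ge\frac{(\mathbb E\Delta_t^2)^{3/2}}{(\mathbb E\Delta_t^4)^{1/2}}\ge\frac{H\sqrt n}{1415}.$$
Unrolling the last $h$ steps of (17) and using (4), we obtain
$$R_n\ge\frac{0.43H}2\cdot\frac{H\sqrt n}{1415}\ge\frac{H^2\sqrt n}{7000},$$
which proves the claim.

Finally, $\sqrt n\ge14000$, so $L^2\le H^2\le H^2\sqrt n/14000$. Substituting into (16) completes the proof. ∎

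## E Verifying the assumptions for the classical methods

**Constant parameters.** Put $\eta'=\eta(1-\alpha\beta)$. Taking generating functions in (2) gives
$$c(w)=\frac{\alpha w\big(1+\eta\beta(1-w)\big)}{1-(1+\eta'-\alpha)w+\eta'w^2}.$$
For $\alpha>0$ we have $c(1)=1$. The denominator has no zero in the closed unit disc when $|\eta'|<1$ and $0<\alpha<2(1+\eta')$. Assumption 1 holds throughout this stability region, which contains the range in Remark 1.

**Schedules.** If $\eta_t=0$ and $\alpha_t\in[0,1]$, Assumption 2 is immediate. Under the momentum conditions in Remark 2, put $p_t=(q_t-\sigma q_{t-1})/(1-\sigma)$ and
$$\lambda_t=\frac{\eta_t(1-\alpha_t\beta_t)}\sigma\in[0,\sigma],\qquad\mu_t=\frac{\alpha_t}{1-\sigma}\in[0,1-\sigma].$$
Then (2) becomes
$$\begin{aligned}Q_t&=q_t+\frac{\eta_t\beta_t(1-\sigma)}\sigma\,(p_t-q_t),\\ p_{t+1}&=\lambda_tp_t+\mu_t\,\mathcal T_tQ_t+(1-\lambda_t-\mu_t)q_t,\\ q_{t+1}&=\sigma q_t+(1-\sigma)p_{t+1}.\end{aligned}$$
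Each line is a convex combination. By induction, $p_t$, $q_t$ and $Q_t$ lie in the convex hull of $0$ and the earlier targets $\mathcal T_sQ_s$, with deterministic coefficients. This is Assumption 2.
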